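# Sharp Thresholds for Cascades of Departures in Large Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

On a content platform, users leave when they lack relevant content, and creators leave when they lack an audience. In the model of Huttenlocher, Li, Lyu, Ozdaglar and Siderius, the best long-term engagement is NP-hard to approximate. We study large random markets of fixed dimension, where users accept only nearby content and both sides' requirements grow faster than logarithmically. Two local quantities govern the outcome: the fraction $p$ of her acceptable creators that a user needs, and the fraction $q$ of her potential audience that a creator needs.

For continuous positive priors, with $q\le p$ or $q<1/2$ at every type, we determine the limiting optimal engagement at generic parameters. Under a uniform prior, almost all users can then be retained if $p+q<1$, and none if $p+q>1$. When $q\le p$, user-centric recommendation matches the optimal engagement per user once it has twice as many users, and the factor two is best possible. Without the extra users it can fail completely. In each dimension at least three, some uniform markets admit almost full retention, yet user-centric recommendation loses everyone, whichever players it starts with. For a uniform prior on a spherical cap with $q<p<1$, taking the population to infinity first, we find its exact threshold in every dimension. Finally, we give a minimum-cut algorithm that always satisfies both sides and is asymptotically optimal under a uniform prior when $q<p$ and $p+q<1$.

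## 1 Introduction

A content platform must keep two populations at once. When a creator stops producing, some of her viewers run short of relevant content and leave. Other creators then lose those viewers, and may stop in turn. The platform needs to know when this process dies out, when it consumes the market, and how much the recommendation algorithm can change the outcome.

Huttenlocher et al. (2024) introduced a model for these questions. Each user requires $K$ sufficiently relevant recommendations, and each creator requires $\bar a$ viewers. They compare the optimal *Forward-Looking* (FL) algorithm with the *User-Centric* (UC) algorithm, which shows every user her favorites. They prove that FL is NP-hard to approximate, and construct instances on which UC unravels. In their results on random instances, however, UC fails because too many creators leave in the first round. It remained unknown whether a typical market can start out healthy and then be lost to a cascade, and what the best algorithm achieves in such a market.

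We answer these questions for large markets with independent types in a fixed dimension $D$. Users accept content within a small angle $d$ of their own type, and $K$ and $\bar a$ grow faster than $\log(1/d)$. At each type, a user needs a fraction $p$ of the creators she accepts, and a creator needs a fraction $q$ of the users who accept her. A market with $q<p<1$ looks healthy, since UC initially satisfies almost every player.

Our first result determines the limit of FL for continuous positive priors and generic parameters, provided that $q\le p$ or $q<1/2$ at every type (Theorem 1). Call a type fragile if $p+q>1$. The platform necessarily loses each connected fragile region that reaches the boundary of the type space or a type with $p>1$. It can retain almost everyone else. Even a fragile region that survives is destroyed if a number of creators barely larger in order than $K$ leave from one place (Proposition 1).

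We then measure the cost of ignoring creators. When $q\le p$, UC with twice as many users achieves at least the engagement per user of FL, and no smaller factor suffices (Theorem 2). In the same market, the gap can be total. For every $D\ge3$, there are uniform markets where FL retains almost everyone while UC loses every player, even if the platform chooses whom to admit (Theorem 3).

For a uniform prior on a spherical cap with $q<p<1$, and with the population growing before $d$ shrinks, we compute the exact threshold of UC (Theorem 4). It is $q=(1-p)/2$ for $D=2$, and tends to $q=p\ln(1/p)$ as $D\to\infty$. The threshold of FL is $q=1-p$ in every dimension.

Finally, we give an algorithm that needs no knowledge of the priors. It selects creators by one minimum cut and satisfies every retained player on every instance (Theorem 5). In large markets with $q<p$, it retains almost all users with $p+q<1$, which is the most that can be protected against small exogenous shocks (Corollary 2).

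We do not determine the exact threshold of UC on the whole orthant when $D\ge3$. Theorems 2 and 3 give bounds there.

### 1.1 Literature Review

The closest work is Huttenlocher et al. (2024), whose model we use unchanged. Their Local Clustering algorithm has a constant-factor guarantee in fixed dimension under a density assumption, which in our notation requires $p,q\le2^{-(D-1)}$. Mladenov et al. (2020) study departures of creators alone, and Kiyohara et al. (2025) study policies under two-sided population dynamics. For $K=1$, the optimization problem is a matching problem with lower quotas (Arulselvan et al. 2018).

Cascades are classical when attention is unlimited, so that each player benefits from all her remaining neighbors. Such a process is monotone and ends in a core of the network (Bhawalkar et al. 2015). Half-spaces govern its spread in Euclidean space (Gravner and Griffeath 1993), and Morris (2000) shows that contagion thresholds are at most one half. On random geometric graphs, following Bradonjić and Saniee (2014), Falgas-Ravry and Sarkar (2021) find the corresponding threshold for a local outbreak to spread in two dimensions. The upper bound in our Theorem 1 is a two-sided version of this half-space argument.

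Our other results must deal with limited attention. A user has only $K$ slots, so creators compete, and a core need not be stable. The UC dynamics is also not monotone, because one creator's departure enlarges her competitors' audiences.

The form of Theorem 2 follows Bulow and Klemperer (1996), who compare a simple auction with extra bidders to an optimal one. Section 5 uses the standard reduction of selection problems to minimum cuts (Rhys 1970, Picard 1976).

## 2 The Model and Its Large-Market Limit

### 2.1 Recommendations and Departures

There are $U$ users and $C$ creators, whose types are non-negative unit vectors in $\mathbb R^D$. User $i$ obtains engagement $u_i^Tc_j$ from creator $j$, and *accepts* her if $u_i^Tc_j\ge\bar e$. We measure distance by angle and write $\bar e=\cos d$, so a user accepts the creators within distance $d$.

In each round, every remaining user is assigned $K$ remaining creators, or all of them if fewer remain. A user stays if she receives $K$ creators and accepts them all. A creator stays if at least $\bar a$ users are assigned to her, counting users who then leave. Departures are permanent.

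A *stable set* is a set of players with recommendations under which nobody leaves. Every algorithm ends in a stable set, and FL attains the largest engagement of any stable set (Huttenlocher et al. 2024, Proposition 1). UC assigns each user her $K$ nearest remaining creators.

Let $\mathcal E(\mathrm{ALG})$ be the long-term engagement per round of an algorithm, divided by $UK$. It lies between $\bar e$ times the share of users retained and that share.

### 2.2 Large Random Markets

Fix $D\ge2$ and let $n=D-1$. The type space $\Omega$ is either the non-negative part of the unit sphere or a spherical cap inside it. Types are independent. Users have prior $\mu$ with density $f$, and creators have density $g$. Both densities are continuous and positive on $\Omega$. Let $V(d)$ be the volume of a ball of radius $d$ on the sphere.

**Definition 1 (Large market).** A *large market* is a sequence of random instances such that, for constants $\kappa,\alpha>0$,
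$$d\to0,\qquad \frac{K}{C\,V(d)}\to\kappa,\qquad \frac{\bar a}{U\,V(d)}\to\alpha,\qquad \frac{\min\{K,\bar a\}}{\log(1/d)}\to\infty .$$
We write $p(x)=\kappa/g(x)$ and $q(x)=\alpha/f(x)$.

Away from the boundary, a user of type $x$ accepts about $K/p(x)$ creators, and a creator is accepted by about $\bar a/q(x)$ users. The market is *uniform* if $f$ and $g$ are constant. In that case $q=p$ is the market balance condition $UK=C\bar a$, up to a factor $1+o(1)$. We abbreviate "with probability tending to one" as w.h.p.

**Assumption 1.** At every type, $q\le p$ or $q<1/2$.

In words, either users have enough attention to support all nearby creators, or a creator needs less than half of her potential audience.

### 2.3 Example

Let $D=2$, and scale the arc of types so that each user accepts an interval of length 1. Then $K$ creators occupy length $p$, and $\bar a$ users occupy length $q$. Take $p=0.6$ and $q=0.3$, and suppose the remaining creators fill $[0,\infty)$.

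A user at $y$ can be satisfied only if $y\ge p-1/2$. The creator at 0 can therefore be shown to the satisfiable users in $[p-1/2,1/2]$, an interval of length $1-p=0.4$. This is enough. Assigning each creator at $x$ the users in $[x+1/2-q,\,x+1/2]$ supports all creators within the users' capacity.

Under UC, the creator at 0 is shown only to users with $y\le p/2$. The satisfiable ones occupy length $(1-p)/2=0.2$, so she leaves once the others are gone. The next creator is then in the same position. The edge keeps retreating, although creators far from it have twice the audience they need.

## 3 The Forward-Looking Algorithm

### 3.1 Limiting Engagement

**Definition 2 (Exposed region).** The *fragile set* is $W=\{x\in\Omega:p(x)+q(x)>1\}$. The *exposed region* $L$ consists of the points joined by a path in $W$ to $\partial\Omega$ or to a point with $p>1$.

Let $L_t$ be the exposed region for $(tp,tq)$. We call the market *generic* if $\mu(L_t)\to\mu(L)$ as $t\downarrow1$. Since $L_t$ increases with $t$, all but countably many common rescalings of $(\kappa,\alpha)$ are generic.

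**Theorem 1 (Limit of FL).** *In every generic large market satisfying Assumption 1,*
$$\mathcal E(\mathrm{FL})\to1-\mu(L)\quad\text{in probability}.$$
*The upper bound requires neither genericity nor Assumption 1.*

**Corollary 1.** *In a uniform large market with $p+q>1$, w.h.p. the only stable set is empty. If $p+q<1$ and Assumption 1 holds, then $\mathcal E(\mathrm{FL})\to1$ in probability.*

Theorem 1 reduces an inapproximable problem to the connectivity of a level set. The condition $p+q<1$ does not depend on the dimension. Survival is not a local property, since a fragile region can be retained when it is enclosed by types that are not fragile.

As a proof sketch, consider a flat edge of the set of remaining creators. A creator on this edge can be shown to a fraction $1-p$ of her potential audience, because the rest cannot find $K$ acceptable creators. No edge can therefore rest in the fragile set. Conversely, where $p+q<1$, we support an edge by giving each nearby creator the users farthest inward from her. This rule is locally translation invariant, so it spreads the load evenly over users. The full proof is in Appendix B.

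### 3.2 Exogenous Departures

A fragile region is vulnerable even when FL retains it.

**Proposition 1.** *In a large market, let $W'$ be a connected component of $W$, and fix $z\in W'$. Let $M\to\infty$ arbitrarily slowly, with $Md\to0$. W.h.p., there are $O(M^nK)$ creators within distance $Md$ of $z$, and if they leave, every stable set contains only $o(U)$ users with types in $W'$.*

Thus a vanishing share of creators can take a constant share of users with them, whatever the platform does afterwards.

## 4 The User-Centric Algorithm

### 4.1 The Cost of Ignoring Creators

**Theorem 2 (Doubling the users).** *Consider a generic large market with $q\le p$ everywhere. Let $\mathrm{UC}_\beta$ denote UC in the market with $\beta U$ users and all other parameters unchanged, with engagement divided by $\beta UK$. Then w.h.p.*
$$\mathcal E(\mathrm{UC}_2)\ge\mathcal E(\mathrm{FL})-o(1).$$
*For every $\beta\in[1,2)$, there is such a market, uniform and with $D=2$, in which $\mathcal E(\mathrm{FL})\to1$ and $\mathcal E(\mathrm{UC}_\beta)\to0$.*

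Within this class of markets, perfect foresight is worth at most a doubling of the user base, or equivalently a halving of $\bar a$. The reason is that UC gives an edge creator at least $\min\{p,1-p\}/2$ of her potential audience. The proof is in Appendix C.1.

### 4.2 Collapse Despite Curation

A platform might hope to keep showing users their favorites and to control only which players it admits. This does not close the gap.

**Theorem 3 (Collapse).** *For each $D\ge3$, there is an open set $\mathcal N_D\subset(0,1)^2$, containing the segment $p+q=1$, with the following property. In a uniform large market with $(p,q)\in\mathcal N_D$, w.h.p. UC loses every player, starting from every subset of the users and creators.*

Take any $q<1/2$ and $p$ slightly below $1-q$, or take $p=q$ slightly below $1/2$. By Corollary 1, FL retains almost everyone, while UC obtains exactly zero. The theorem fails for $D=2$, where $K$ adjacent creators can survive on their own whenever $p+q<1$.

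When $q<p<1$ and all players are admitted, the collapse is a slow cascade. Departures begin within $2d$ of $\partial\Omega$ and advance by at most $d$ per round. Almost everyone is therefore satisfied during the first $o(1/d)$ rounds. The proofs are in Appendix C.2.

### 4.3 The Exact Threshold

Let $F(h)$ be the fraction of the unit ball of $\mathbb R^n$ whose first coordinate is at most $h$. For $0<p<1$, define
$$\psi_D(p)=p\ln\frac1p-\frac pn\int_{F^{-1}(p)}^{1}h\left(\frac{F'(h)}{F(h)}\right)^{2}dh. \tag{1}$$

**Theorem 4 (Threshold of UC).** *Let both priors be uniform on a spherical cap, and fix $0<q<p<1$ with $q\ne\psi_D(p)$. For each $\epsilon>0$ there is $d_0>0$ such that the following holds for every fixed $d<d_0$. Let $U,C\to\infty$, with $K/(CV(d))\to\kappa$ and $\bar a/(UV(d))\to\alpha$. Then w.h.p.*
$$\mathcal E(\mathrm{UC})\ge1-\epsilon\ \text{ if }q<\psi_D(p),\qquad\qquad \mathcal E(\mathrm{UC})\le\epsilon\ \text{ if }q>\psi_D(p).$$
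*Moreover, $\psi_D(p)<1-p$, $\ \psi_2(p)=(1-p)/2$, and $\psi_D(p)\to p\ln(1/p)$ as $D\to\infty$.*

For $D=2$, the whole orthant is a cap. By a diagonal argument, the theorem also applies to large markets in which $d\to0$ sufficiently slowly. For these markets and $q<p<1$, there are exactly three phases.

| Creators' need | FL retains | UC retains |
|---|---|---|
| $q<\psi_D(p)$ | almost all users | almost all users |
| $\psi_D(p)<q<1-p$ | almost all users | almost none |
| $q>1-p$ | none | none |

Near market balance, FL requires each user to accept about $2K$ creators. UC requires about $3K$ when $D=2$, and about $eK$ when $D$ is large.

The difficulty in the proof is that departures help competitors. The cascade could conceivably leave behind bands of surviving creators. We rule this out with a log-concavity inequality, which shows that audience, as a function of distance from the edge, crosses the level $\bar a$ at most once. The full proof is in Appendix C.3.

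## 5 A Practical Two-Sided Algorithm

The stable set constructed for Theorem 1 depends on the priors. We now give an algorithm that uses only the instance.

### 5.1 The Minimum-Cut Algorithm (MC)

Let $N(i)$ be the set of creators that user $i$ accepts, and let $\Delta_i=|N(i)|$. If $\Delta_i\ge K$, put
$$K_i=\min\{K,\Delta_i-K+1\},\qquad w_i=\frac{K_i}{\Delta_i-K+1}.$$
Otherwise put $K_i=w_i=0$. We read $0/0$ as 0.

1. Build a network with an arc of capacity $K_i$ from the source to each user $i$, an arc of capacity $w_i$ from $i$ to each creator in $N(i)$, and an arc of capacity $\bar a$ from each creator to the sink.
2. Compute a minimum cut. Keep the set $S$ of creators on the source side, and the set $T$ of users who accept at least $K$ of them.
3. By minimum-cost flow, compute the recommendations of largest engagement that satisfy every player in $T\cup S$.

### 5.2 Performance Guarantees

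**Theorem 5.** *On every instance, MC runs in polynomial time and returns a stable set. Let $A$ be any set of creators, and let $I$ be any set of users with $N(i)\subseteq A$ for all $i\in I$. Put $\hat a_j=\sum_{i\in I:\,j\in N(i)}K_i/\Delta_i$. Then for every $\epsilon>0$,*
$$\sum_{i\in I\setminus T}K_i\le\frac1\epsilon\sum_{j\in A}\big((1+\epsilon)\bar a-\hat a_j\big)_+ . \tag{2}$$

Here $\hat a_j$ is a conservative estimate of the audience available to creator $j$. Inequality (2) bounds the loss of users in any community by the total shortfall of that community's creators, so shortfalls cannot be amplified without limit. It assumes nothing about dimension or randomness.

**Corollary 2.** *Consider a large market with $q<p$ everywhere and $\mu\{p+q=1\}=0$. W.h.p., even after an adversary removes any $o(C)$ creators,*
$$\mathcal E(\mathrm{MC})\ge\mu\{p+q<1\}-o(1).$$
*Conversely, w.h.p. there is a set of $o(C)$ creators whose removal limits every algorithm to $\mu\{p+q<1\}+o(1)$.*

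Under these hypotheses, MC is also asymptotically optimal without shocks whenever $L=W$, which includes uniform markets. In a uniform market with $p\le q<1/2$, it suffices first to discard creators at random until $p=1/2$. The proofs are in Appendix D.

## 6 Conclusion and Future Work

In the large markets studied here, long-term engagement is decided at the edge of the set of remaining creators. The optimal algorithm can hold that edge where $p+q<1$. User-centric recommendation needs strictly more, and can lose a market in which almost everyone is initially satisfied. The following questions remain open.

- Is $\psi_D$ also the threshold of UC on the orthant for $D\ge3$, and for all the growth rates of Definition 1? Our proof uses rotational symmetry.
- What is the threshold of FL when Assumption 1 fails? For uniform markets, the unresolved range is $q\ge1/2$ and $p+q<1$.
- What replaces these thresholds when $K$ stays bounded, or when $D$ grows with the market?

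## Appendix A: Local Limits

Let $\lambda$ be Lebesgue measure on $\mathbb R^n$, scaled so that the unit ball has measure 1. Let $H=\{v:v_1\ge0\}$. A unit ball centered at $u$ meets $H$ in measure $F(u_1)$. For $p<1$, write
$$y_0=F^{-1}(p),\qquad r_0=p^{1/n},\qquad \Gamma=\{u:|u|\le1,\ u_1\ge y_0\}.$$
Thus $\lambda(\Gamma)=1-p$.

**Lemma 1.** *In a large market there is $\eta\to0$ such that w.h.p. $\Omega$ has a partition into cells of diameter at most $\eta d$, each containing $1\pm\eta$ times its expected number of users and of creators.*

*Proof.* For fixed $\eta$, take the Voronoi cells of a maximal $(\eta d/2)$-separated subset of $\Omega$. Since $\Omega$ is convex with non-empty interior, each cell has volume at least $c(\eta d)^n$. Each expected count is then at least $c'\eta^n\min\{K,\bar a\}$. By Chernoff and union bounds, the failure probability is
$$O\big((\eta d)^{-n}\big)\exp\big(-c''\eta^{n+2}\min\{K,\bar a\}\big)\to0 .$$
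Now let $\eta\to0$ sufficiently slowly. ∎

To prove a statement w.h.p., it suffices to prove that it holds eventually along every sequence of realizations satisfying Lemma 1. We fix such a sequence and pass to subsequences freely.

Let $z'\to z$ be a convergent sequence of types. To *zoom in at $z'$* is to take normal coordinates at $z'$ and divide them by $d$. We give each creator mass $1/(CV(d)g(z))$ and each user mass $1/(UV(d)f(z))$. Lemma 1 and continuity give the following facts.

- **(Z1)** Distances divided by $d$ converge to Euclidean distances, uniformly on bounded sets. The mass of $K$ creators tends to $p(z)$, and that of $\bar a$ users tends to $q(z)$.
- **(Z2)** For either side and every compact set $E$, the upper limit of the mass of $E$ is at most $\lambda(E)$.
- **(Z3)** If the ball of radius $Rd$ about $z'$ lies in $\Omega$, then both mass distributions converge weakly to $\lambda$ on the ball of radius $R$.

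## Appendix B: Proofs on the Forward-Looking Algorithm

### B.1 Upper Bound and Proposition 1

**Lemma 2.** *Let $X\subset W$ be compact, and let $R\le1$ satisfy $R/d\to\infty$. Eventually, no stable set has a creator in $X$ on the boundary of an open ball of radius $R$ that contains none of its creators.*

*Proof.* Otherwise zoom in at such creators, with limit $z\in X$, and point the first axis away from the center of the empty ball. On bounded sets, the creators of the stable set lie in $\{v_1\ge-o(1)\}$.

Consider audience members of our creator whose positions converge to $u$. Then $|u|\le1$. Each accepts $K$ creators of the stable set, so (Z2) gives $F(u_1)\ge p(z)$. The audience is therefore eventually inside every neighborhood of the compact set $\{|u|\le1,\ F(u_1)\ge p(z)\}$. By (Z2) again, $q(z)\le(1-p(z))_+$, which contradicts $z\in W$. ∎

Suppose a closed ball of radius $R$ contains no creator of a stable set, and move its center continuously. As long as its intersection with $\Omega$ stays in $X$, it never meets such a creator, since a first contact would contradict Lemma 2.

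*Proof of the upper bound in Theorem 1.* Fix $x\in L$ and a path as in Definition 2. Choose a constant $R>0$ such that the closed $3R$-neighborhood of the path in $\Omega$ lies in $W$. We find an empty ball at the far end of the path.

- If the path ends on $\partial\Omega$, extend it outward by $2R$, normally to a supporting great sphere. The closed ball of radius $R$ at the new endpoint misses $\Omega$.
- If it ends where $p>1$, shrink $R$ so that $p>1$ within distance $2R$ of the endpoint. By (Z2), eventually no user there accepts $K$ creators. Hence no stable set has a creator within $R$ of the endpoint.

Move the ball to $x$. Eventually no stable set has a creator within $R$ of $x$, or a user within $R/2$ of $x$. Every compact subset of $L$ is covered by finitely many such neighborhoods. Since $L$ is open in $\Omega$, we obtain $\mathcal E(\mathrm{FL})\le1-\mu(L)+o(1)$. If $L=\Omega$, every stable set is empty, which is the first claim of Corollary 1. ∎

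*Proof of Proposition 1.* The number of creators follows from Lemma 1. Any compact subset of $W'$ lies, together with $z$, in a compact path-connected subset $X'$ of $W'$. Move the emptied ball of radius $Md$ from $z$ along paths in $X'$, and apply Lemma 2 to a compact neighborhood of $X'$ in $W$. No stable set has a creator within $Md$ of $X'$, so none has a user in $X'$. Finally, exhaust $W'$ by compact sets. ∎

### B.2 Lower Bound

**Lemma 3.** *In a generic market, for every $\epsilon>0$ there is an open set $G$ with smooth boundary and $\overline G\subset\operatorname{int}\Omega$ such that*
$$\mu(G)\ge1-\mu(L)-\epsilon,\qquad p<1\text{ on }\overline G,\qquad p+q<1\text{ on }\partial G .$$

*Proof.* For $1<t<t'$ we have $\overline{L_t}\subseteq L_{t'}$. Indeed, each point of $\overline{L_t}$ has a path-connected neighborhood that meets $L_t$ and on which $t'(p+q)>1$. By genericity, we can thus choose $t>1$ such that $O=\operatorname{int}\Omega\setminus\overline{L_t}$ has $\mu(O)\ge1-\mu(L)-\epsilon/2$.

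Points with $tp>1$ belong to $L_t$, so $p\le1/t$ on $\overline O$. A point of $\partial O$ lies in $\partial\Omega\cup\overline{L_t}$, so it would belong to $L_t$ if $t(p+q)>1$ there. But $L_t$ is open in $\Omega$ and disjoint from $O$, so it misses $\partial O$. Hence $p+q\le1/t$ on $\partial O$.

Approximate the distance to the complement of $O$ closely by a smooth function. Let $G$ be its superlevel set at a small positive regular value. ∎

*Proof of the lower bound in Theorem 1.* Take $G$ from Lemma 3. By Assumption 1, for small $\delta>0$ the function $\hat p=\max\{p,q\}+\delta$ satisfies $\hat p<1$ on $\overline G$ and $\hat p+q<1$ on $\partial G$. Keep each creator of type $x$ independently with probability $p(x)/\hat p(x)$. Lemma 1 applies to the kept creators, and $p$ becomes $\hat p$. We may therefore assume $q<p$ on $\overline G$.

Let $S$ be the set of creators in $\overline G$, and let $T$ be the set of users who accept at least $K$ of them. By (Z3), $T$ eventually contains all users in $G$ at distance more than $d$ from $\partial G$. It remains to find recommendations that satisfy $T\cup S$.

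Choose $q'=(1+\delta')q$, with $\delta'>0$ so small that $q'<p$ on $\overline G$ and $p+q'<1$ on a thin collar of $\partial G$. On the collar, let $\nu$ be a continuous unit vector field extending the inward normal. Let $\chi:\overline G\to[0,1]$ be continuous, equal to 1 near $\partial G$, and supported in the collar. Define $h(x)$ by $F(h(x))=1-q'(x)$.

Consider a creator at $x\in\overline G$ and a user whose position, zoomed in at $x$, is $v$ with $|v|\le1$. Give this pair the weight
$$\chi(x)\,\mathbf 1\{v\cdot\nu(x)\ge h(x)\}+(1-\chi(x))\,q'(x)\in[0,1].$$
With $x$ fixed, this function of $v$ has integral $q'(x)$ over the unit ball. Eventually the following three properties hold.

1. *Each creator in $S$ has total weight at least $\bar a$.* Zoom in at her. By (Z3), the weighted mass of users tends to $q'>q$.
2. *Each user has total weight at most $K$.* Zoom in at her. The coefficients $\chi,\nu,h,q'$ become constant, and a creator at position $v$ sees her at $-v+o(1)$. The weighted mass of creators is thus at most $q'+o(1)<p$.
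3. *Each user with positive weight is in $T$.* Zoom in at a creator who gives her weight. If this creator is more than $2d$ from $\partial G$, the user accepts mass $1+o(1)>p$ in $S$. Otherwise $\chi=1$, and the rescaled $G$ converges to a half-space containing $\{v\cdot\nu>0\}$. The user then accepts mass at least $F(h)-o(1)=1-q'-o(1)>p$ in $S$.

By integrality of bipartite flows, there is an assignment along acceptable pairs that gives each creator in $S$ at least $\bar a$ users of $T$, and each user at most $K$ creators. Fill the remaining slots of each user in $T$ with acceptable creators from $S$. The result is stable, so $\mathcal E(\mathrm{FL})\ge\mu(G)-o(1)$. Since $\epsilon$ was arbitrary, Theorem 1 and Corollary 1 follow. ∎

## Appendix C: Proofs on the User-Centric Algorithm

### C.1 Proof of Theorem 2

For $p<1$, let $\sigma(p)=\lambda\{u:|u|\le r_0,\ u_1\ge y_0\}$. If $p<1/2$, then $y_0<0$ and $\sigma(p)>p/2$. If $p\ge1/2$, then $\Gamma\subseteq H$. The shell $r_0<|u|\le1$ meets $H$ in measure $(1-p)/2$, so $\sigma(p)\ge(1-p)/2$.

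Take $G$ from Lemma 3. Doubling the users replaces $q$ by $q/2$. Since $q\le p$, and $p+q<1$ on $\partial G$, the two cases above give
$$q/2<p\ \text{ on }\overline G,\qquad q/2<\sigma(p)\ \text{ on }\partial G .$$
Define $S$ and $T$ from $G$ as in Appendix B.2, now in the doubled market and without discarding creators.

We claim that eventually each creator in $S$ is among the $K$ nearest *initial* creators of at least $\bar a$ users in $T$. Zoom in at her. A user at limiting position $u$ with $|u|<r_0$ ranks her in the top $K$, because the creators at least as close have mass $|u|^n<p$.

If she is more than $2d$ from $\partial G$, all these users are in $T$, and their mass is $p>q/2$. Otherwise her limiting type is in $\partial G$, and in suitable coordinates the rescaled $G$ converges to a half-space containing the interior of $H$. Those users with $u_1>y_0$ are then in $T$, and their mass is $\sigma(p)>q/2$. This proves the claim.

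Now induct on rounds. While $S$ is present, every user in $T$ accepts her $K$ nearest creators and stays. While $T$ is present, every creator in $S$ stays, since departures of other creators only improve her rank. Hence $\mathcal E(\mathrm{UC}_2)\ge\mu(G)-o(1)$, and the inequality follows from Theorem 1.

For tightness, take $D=2$, $p=2/3$ and $\beta/6<q<1/3$. Then $p+q<1$, while $q/\beta>1/6=\psi_2(p)$. Let $d\to0$ sufficiently slowly, and apply Corollary 1 and Theorem 4. ∎

### C.2 Proof of Theorem 3

Let $m$ be a measure on $H$ with $m\le\lambda$. For a point $x$, define the compact set
$$A_m(x)=\{u:\ |u-x|\le1,\quad m(B(u,|u-x|))\le p\le m(B(u,1))\}.$$
Call $(p,q)\in(0,1)^2$ *sustainable* if some such $m$ has $\lambda(A_m(x))\ge q$ for all $x\in\operatorname{supp}m\cup\{0\}$. Let $\mathcal N_D$ be the set of pairs that are not sustainable.

*Step 1: survival implies sustainability.* Suppose that along a subsequence, UC ends with a non-empty set $S$ of creators from some starting set. Rotate a hemisphere containing $S$ until its boundary touches a creator, and zoom in at her with the hemisphere as $H$. By (Z2), the mass distribution of $S$ has a subsequential limit $m\le\lambda$ on $H$.

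Each $x\in\operatorname{supp}m\cup\{0\}$ is a limit of positions of creators in $S$. In the final state, an audience member of such a creator accepts her, accepts at least $K$ creators of $S$, and has fewer than $K$ strictly closer ones. Since $m$ gives no mass to spheres, all limiting positions of audience members lie in $A_m(x)$. By (Z2), $\lambda(A_m(x))\ge q$.

*Step 2: $\mathcal N_D$ is open.* Let sustainable pairs $(p_k,q_k)$, with measures $m_k$, converge to $(p,q)$. Their densities are bounded, so we may assume that they converge weak-* to the density of a measure $m$. Each $x\in\operatorname{supp}m\cup\{0\}$ is a limit of points $x_k\in\operatorname{supp}m_k\cup\{0\}$.

Masses of converging balls converge. A point lying in infinitely many of the sets $A_{m_k}(x_k)$, defined with $p_k$, therefore lies in $A_m(x)$. The reverse Fatou lemma gives $\lambda(A_m(x))\ge q$.

*Step 3: no pair with $p+q=1$ is sustainable.* Suppose that $m$ sustains such a pair. Let $x\in\operatorname{supp}m\cup\{0\}$ have $x_1=0$. The closed set $A_m(x)$ lies in $x+\Gamma$ and has measure at least $1-p$, so it equals $x+\Gamma$. In particular,
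$$m(B(x+y_0e_1,1))\ge p=\lambda\big(B(x+y_0e_1,1)\cap H\big).$$
Hence $m=\lambda$ on this intersection. It follows that $\operatorname{supp}m$ contains every point of $\partial H$ within $\sqrt{1-y_0^2}$ of $x$. Iterating from $x=0$ shows that $m=\lambda$ on the whole slab $0\le v_1\le1+y_0$.

Since $n\ge2$, there is a unit vector $u$ with $u_1=(1+y_0)/2$. It lies in $\Gamma=A_m(0)$, so $m(B(u,1))\le p$. But the slab cuts from $B(u,1)$ its central slice of width $1+y_0<2$. For $n\ge2$, this slice is strictly larger than the cap of the same width, whose measure is $F(y_0)=p$. This is a contradiction. ∎

We also verify the claim about speed in Section 4.2. Let $q<p<1$. By (Z3), each user more than $2d$ from $\partial\Omega$ accepts at least $K$ creators. Each creator that far inside initially has at least $\bar a$ audience members within distance $d$, and keeps them while they remain. So neither can leave before some player within distance $d$ of her has left.

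### C.3 Proof of Theorem 4

We divide volumes by $V(d)$, so that $K$ creators correspond to volume $p$ and $\bar a$ users to volume $q$. Fix a small $\epsilon'>0$. In this section, $o(1)$ refers to $d\to0$ and is uniform over the states defined next.

**The continuum dynamics.** A *state* consists of a cap of creators, of radius $s\ge\epsilon'$, and a cap of users, both concentric with $\Omega$. A point at distance $s-dx$ from the center has *depth* $x$. Creators occupy the depths $x\ge0$, and users occupy the depths $y\ge b$, where $|b|\le1$. Initially $b=0$.

Let $d\cdot r_d(y)$ be the radius of the ball about a point of depth $y$ that meets the creators' cap in volume $p$. A user stays if $r_d(y)\le1$. Let $a_d(x)$ be the volume of the users whose distance to a given creator of depth $x$ is less than $d\cdot r_d(y)$, where $y$ is the user's depth. A creator stays if $a_d(x)\ge q$.

We have $r_d\to r$ locally uniformly, where $r=r(y)$ solves
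$$r^nF(y/r)=p .$$
The function $r$ is non-increasing, with $r(y_0)=1$, and with $r(y)=r_0$ for $y\ge r_0$. The volume of creators that a user accepts increases strictly from 0 to 1 as her depth goes from $-1$ to $1$. So users stay exactly when $y\ge y_d$, where $y_d=y_0+o(1)$.

Put $k=(n-1)/2$, so that $F'(h)=c_n(1-h^2)^k$ on $(-1,1)$ for a constant $c_n$. For $n\ge2$, the part of a ball of radius $\rho d$ about a point of depth $x$ that lies at depth $y$ has volume
$$c_n\big(\rho^2-(x-y)^2\big)_+^k\,J_d(x,y,\rho)\,dy, \tag{3}$$
where $J_d\to1$ and $\partial_xJ_d\to0$ uniformly on bounded sets.

To verify (3), write $\phi_x=s-dx$. By the spherical law of cosines, the slice is a cap in a sphere of radius $\sin\phi_y$. After that sphere is scaled to radius 1, the cap has chord radius $c$, with
$$c^2=\frac{4\sin\frac{d(\rho+x-y)}2\,\sin\frac{d(\rho-x+y)}2}{\sin\phi_x\,\sin\phi_y}.$$
Its volume is $c^{n-1}$ times a smooth positive function of $c^2$, which gives (3).

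Consequently $a_d(x)=a(x;b)+o(1)$ for bounded $x$, where
$$a(x;b)=c_n\int_b^\infty\big(r(y)^2-(x-y)^2\big)_+^k\,dy .$$
For $n=1$ this holds exactly, with the zeroth power read as the indicator of positivity.

**The function $\psi_D$.** Substitute $y=hr$, so that $r=(p/F(h))^{1/n}$ and $dy=r\,(1-hF'/(nF))\,dh$. This gives
$$a(0;y_0)=\int_{y_0}^{r_0}r^{n-1}F'(y/r)\,dy=p\int_{y_0}^1\frac{F'}{F}\Big(1-\frac{hF'}{nF}\Big)dh=\psi_D(p).$$
Since $r\le1$ on $[y_0,r_0]$ and $r_0<1$, we have $\psi_D(p)<\int_{y_0}^1F'=1-p$. For $n=1$, $F(h)=(1+h)/2$ gives $\psi_2(p)=(1-p)/2$. Finally, the integral in (1) is at most $p^{-2}\int_{-1}^1|h|F'^2\,dh=c_n^2/(np^2)$ in absolute value. As $c_n^2=O(n)$, it follows that $\psi_D(p)\to p\ln(1/p)$.

**Lemma 4 (Single crossing).** *For small $d$, in every state one of the following holds. Either $a_d>q$ at all depths $x\ge0$, or there is $x^*\in[0,b+1]$ such that $a_d<q$ on $[0,x^*)$ and $a_d>q$ beyond $x^*$.*

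*Proof.* Since $r_d\ge r_0-o(1)$, we have $a_d(x)\ge pF((x-b)/r_0)-o(1)$. As $q<p$, there is a constant $\delta>0$ such that $a_d(x)>q$ whenever $x\ge b+r_0-\delta$. For $n=1$ and $x<b+r_0$, we have $a_d(x)=(x+r_0-b)_+/2$, and the lemma follows.

Let $n\ge2$. Then $a_d$ is continuous, so it suffices to show that it is strictly increasing near every depth where it equals $q$. Suppose this fails along a sequence $d\to0$. Passing to limits, we obtain $x\ge0$ and $b$ with $a(x;b)=q$, and pairs $x_d'<x_d''$ tending to $x$ with $a_d(x_d'')\le a_d(x_d')$. Put $\beta=x-b$. Since $0<q<p$, we have $|\beta|<r_0$.

Consider the difference quotient of (3) between $x_d'$ and $x_d''$, with $\rho=r_d(y)$. For $y\ge x_d''$, the factor $(\rho^2-(x-y)^2)_+^k$ does not decrease. For the other relevant $y$, the quantity $|x-y|$ is bounded away from $\rho$, because $\beta<r_0$. The quotients are therefore uniformly bounded below, and Fatou's lemma gives
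$$Q:=2kc_n\int_{-\beta}^{r_0}t\,\big(r(x+t)^2-t^2\big)^{k-1}dt\le0 .$$
The upper limit is $r_0$ because $r(y)=r_0$ for $y\ge r_0$. We obtain a contradiction by showing that $Q>0$.

This is clear if $\beta\le0$, so let $\beta>0$. If $n=2$, then $k-1<0$ and $r$ is non-increasing. The factor multiplying $t$ is then at least as large at $t>0$ as at $-t$. So the integral over $[-\beta,\beta]$ is non-negative, and the remainder is positive.

If $n\ge3$, then $k\ge1$. Define
$$\varphi(t)=c_n(r_0^2-t^2)^k,\qquad \omega(t)=\left(\frac{r(x+t)^2-t^2}{r_0^2-t^2}\right)^{k-1}\ge1 .$$
We have $\int_{-\beta}^{r_0}\omega\varphi\le a(x;b)<p=\int_{-r_0}^{r_0}\varphi$, and therefore
$$\int_{-\beta}^{r_0}(\omega-1)\varphi<\int_{-r_0}^{-\beta}\varphi .$$
Let $\ell=\varphi'(-\beta)/\varphi(-\beta)>0$. Since $\varphi$ is log-concave, $\varphi'\le\ell\varphi$ to the right of $-\beta$, and $\varphi'\ge\ell\varphi$ to the left. Hence
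$$\int_{-\beta}^{r_0}(\omega-1)\varphi'\ \le\ \ell\int_{-\beta}^{r_0}(\omega-1)\varphi\ <\ \ell\int_{-r_0}^{-\beta}\varphi\ \le\ \varphi(-\beta).$$
It follows that
$$Q=-\int_{-\beta}^{r_0}\omega\varphi'=\varphi(-\beta)-\int_{-\beta}^{r_0}(\omega-1)\varphi'>0 .\qquad∎$$

Put $x^*=0$ in the first case of Lemma 4. In one round, the creators' cap shrinks by $dx^*$, and $b$ becomes $\max\{b,y_d\}-x^*$, which again lies in $[-1,1]$. So the dynamics maps states to states until $s<\epsilon'$.

**Lemma 5 (Tracking).** *Fix a small $d$, and a round $t$ such that $s\ge\epsilon'$ in all earlier rounds. For each $\delta>0$, w.h.p. the players present on each side in round $t$ agree with the continuum cap outside the $\delta$-neighborhood of its boundary. If also $s\ge\epsilon'$ in round $t$, then w.h.p. no creator leaves in that round when $a_d>q$ at all depths $x\ge0$, and no user leaves when $b>y_d$.*

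*Proof.* Induct on $t$. The volume in which a ball meets the creators' cap is continuous in its radius, and strictly increasing at level $p$. By the induction hypothesis and the uniform law of large numbers for balls, each present user's distance to her $K$th nearest creator converges uniformly to $d\cdot r_d(y)$. This gives both claims for users.

Next consider creators whose types converge to a point of depth $x\ge0$. Apply the law of large numbers on a finite net of types. Their normalized audiences have lower limit at least $a_d(x)$. The upper limit is at most $a_d(x)$ plus the volume of users at distance exactly $d\cdot r_d(y)$.

This extra volume is zero when $x<x^*$. For $n\ge2$, the set is null at each depth $y$. For $n=1$, it contains at most one point, since $x<b+r_0$. Lemma 4 and compactness now give both claims for creators. ∎

**Collapse.** Let $q>\psi_D(p)=a(0;y_0)$. By continuity, there is $\eta>0$ with $a(x;y_0-2\eta)<q$ for $0\le x\le\eta$. Suppose $x^*<\eta$ in some round. The next state has $b\ge y_d-\eta\ge y_0-2\eta$. Since $a$ is non-increasing in $b$, that state has $x^*\ge\eta$ when $d$ is small.

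The creators' cap thus shrinks by at least $\eta d$ every two rounds. After finitely many rounds, both caps have radius below $\epsilon'+d$. Lemma 5 gives $\mathcal E(\mathrm{UC})\le\epsilon$ when $\epsilon'$ and $d$ are small.

**Survival.** Let $q<\psi_D(p)$, and choose $\eta>0$ with $a(0;y_0+2\eta)>q$. For small $d$, any state with $b\le y_0+2\eta$ has $a_d(0)>q$, so $a_d>q$ everywhere by Lemma 4. Let $x^*\le1$ be the retreat in round 0. We apply Lemma 5 in two cases.

- If $y_0+x^*<-\eta$, then $b>y_d$ in rounds 0 and 1, and no user leaves in either. Each creator who stays in round 0 keeps her audience in round 1. So nobody leaves in round 1.
- If $y_0+x^*\ge-\eta$, then $b\le y_0+2\eta$ in round 1, and hence also in round 2. No creator leaves in either round. The users present in round 2 were satisfied by the same creators in round 1. So nobody leaves in round 2.

Once a round has no departures, UC repeats it forever. Only players within $O(d)$ of $\partial\Omega$ have left, so $\mathcal E(\mathrm{UC})\ge1-\epsilon$ for small $d$. ∎

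## Appendix D: Proofs on the Minimum-Cut Algorithm

### D.1 Proof of Theorem 5

*Stability.* Take a maximum flow. It saturates every arc leaving the source side of the minimum cut, and is zero on every arc entering it. Each creator in $S$ therefore receives flow $\bar a$, all from users on the source side. Such a user $i$ sends into $S$ at most
$$K_i-w_i|N(i)\setminus S|=w_i\big(|N(i)\cap S|-K+1\big).$$
This is positive only if $i\in T$.

Each pair carries flow at most $w_i\le1$, and each user sends at most $K$. As in Appendix B.2, integrality and filling the remaining slots give recommendations that satisfy $T\cup S$. Step 3 is thus feasible, and all steps take polynomial time.

*The bound.* For a set $S'$ of creators on the source side, the best placement of the users gives a cut of capacity $\sum_iK_i-\Phi(S')$, where
$$\Phi(S')=\sum_iw_i\big(|N(i)\cap S'|-K+1\big)_+-\bar a|S'| .$$
Hence $S$ maximizes $\Phi$. Let $X=A\setminus S$, and let $Z$ be the increase in the sum over users when $X$ is added to $S$. Maximality gives $Z\le\bar a|X|$.

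No user's term decreases. For $i\in I$, the term increases by
$$\min\{K_i,\ w_i|N(i)\cap X|\}\ \ge\ \frac{K_i}{\Delta_i}\,|N(i)\cap X| ,$$
and the increase equals $K_i$ if $i\notin T$. Writing $Y$ for the sum on the right of (2), we obtain
$$\bar a|X|\ge Z\ge\sum_{j\in X}\hat a_j\ge(1+\epsilon)\bar a|X|-Y .$$
Thus $\bar a|X|\le Y/\epsilon$, and $\sum_{i\in I\setminus T}K_i\le Z\le Y/\epsilon$. ∎

### D.2 Proof of Corollary 2

Let $G$ be a smooth open set whose closure lies in $\{p+q<1\}\cap\operatorname{int}\Omega$. Let $A$ be the creators in $G$, and let $I$ be the users in $G$ at distance more than $d$ from $\partial G$. By (Z3), there is $c>0$ with $K_i\ge cK$ for all $i\in I$. For creators in $A$ more than $2d$ from $\partial G$, (Z3) also gives, uniformly,
$$\frac{\hat a_j}{\bar a}=\frac{\min\{p,1-p\}}{q}+o(1).$$
The limit exceeds 1 on $\overline G$, and only $o(C)$ creators are closer to $\partial G$. For a small fixed $\epsilon$, the right side of (2) is therefore $o(\bar aC)=o(UK)$. So MC loses only $o(U)$ users of $I$.

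Now remove $o(C)$ creators. Each is accepted by $O(\bar a)$ users, so $\sum_i\Delta_i$ falls by $o(UK)$. A unit change in $\Delta_i$ changes $K_i$ by at most 1, and changes $K_i/\Delta_i$ by at most $1/K$. Since $\Delta_i=O(K)$, the total absolute change in the $K_i$ and in the $\hat a_j$ is $o(UK)$. The conclusion is unaffected. Exhausting $\{p+q<1\}$ by such sets $G$ proves the first claim.

For the converse, finitely many components of $W$ carry all but an arbitrarily small part of $\mu(W)$. Apply Proposition 1 to each of them. Each application removes $O(M^nK)=O((Md)^nC)=o(C)$ creators. Letting the number of components grow slowly completes the proof. ∎
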